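# The Probability of an Informative Pattern on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state is broadcast from the root of a complete $d$-ary tree with $g$ levels, using the same finite, irreducible and aperiodic channel on every edge. There is an intermediate regime in which a typical leaf pattern says almost nothing about the root for large $g$, although some patterns remain informative. We ask how rare these patterns are.

For every channel in this regime and every sufficiently small threshold of informativeness, we show that their probability is $\exp(-(\gamma+o(1))^g)$, where $\gamma=\min\{1/(d\theta^2),\beta\}$. Here $\theta$ is the modulus of the second eigenvalue, and $\beta>1$ is the growth rate of the least number of leaves that can be informative on their own. We prove that $\beta$ exists, and that $1/\beta$ is the exponential rate of the best constant in a linear bound of the memory vector at the root by those at the leaves. Either term can attain the minimum.

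For the binary symmetric channel with $1/d<\theta<1/\sqrt d$, we also determine the logarithm of this probability up to a factor $1+o(1)$.

## 1. Introduction

Fix a finite alphabet $\mathbb A$ with at least two states and an irreducible, aperiodic Markov matrix $P$ on $\mathbb A$. Let $\pi$ be its equilibrium distribution, and let $\theta<1$ be the largest modulus of an eigenvalue other than $1$. On the complete $d$-ary tree with $g$ levels, where $d\ge2$, the root $R$ receives a state $X_R\sim\pi$. Each node then passes its state to its children through independent copies of channel $P$. The states at the leaves form the *pattern* $\partial$.

Manuel [11] measures what a pattern says about the root by the norm of its *memory vector*,

$$M_g(i)=\frac{\Pr(\partial\mid X_R=i)}{\Pr(\partial)}-1,\qquad \|M_g\|_\pi^2=\sum_i\pi_iM_g(i)^2 .$$

Two notions of unsolvability are distinguished in [11]. The reconstruction problem is *patternwise unsolvable* if the maximum of $\|M_g\|_\pi$ over all possible patterns tends to $0$. It is *unsolvable in expectation* if $\mathbb E\|M_g\|_\pi\to0$.

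We study what lies between the two. Call a pattern *$\epsilon$-informative* if $\|M_g\|_\pi\ge\epsilon$, and set

$$p_g(\epsilon)=\Pr(\|M_g\|_\pi\ge\epsilon).$$

Suppose that the problem is patternwise solvable but unsolvable in expectation. For small $\epsilon$, the probability $p_g(\epsilon)$ is then positive for all $g$ and tends to zero. How fast does it decay?

There are two natural ways to produce an informative pattern. The first is to prescribe a few well-placed leaves. Let $N_g(\epsilon)$ be the least number of leaves that can be $\epsilon$-informative when all other leaves are unobserved. Prescribing them costs about $N_g(\epsilon)$ in log-probability. The second way, available when $d\theta>1$, is to give every leaf a bias of order $(d\theta)^{-g}$. This costs about $d^g(d\theta)^{-2g}=(d\theta^2)^{-g}$.

Our main result, Theorem 7.2, says that no other strategy, and no combination of these two, has a better exponent. If the problem is patternwise solvable and unsolvable in expectation, then for all sufficiently small $\epsilon>0$,

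$$\lim_{g\to\infty}\Big(\log\frac1{p_g(\epsilon)}\Big)^{1/g}=\min\Big\{\frac1{d\theta^2},\ \beta\Big\},\qquad \beta=\lim_{g\to\infty}N_g(\epsilon)^{1/g}.$$

The channel may be non-reversible and may have zero entries. Replacing $\pi$ by another positive prior at the root changes $p_g(\epsilon)$ by a bounded factor only.

The number $\beta$ is determined by the children-to-parent inequality studied in [11]. Let $L_g$ be the best constant in a bound of the memory-vector norm at the root by the sum of the norms $g$ levels below. Theorem 6.2 shows that $\beta=1/\lim L_g^{1/g}$ in the patternwise solvable case, and that $\beta>1$. Consequently, whenever the problem is unsolvable in expectation and $d\theta^2<1$, informative patterns are doubly exponentially rare.

For the binary symmetric channel with $1/d<\theta<1/\sqrt d$, Theorem 9.3 gives

$$p_g(\tanh h)=\exp\Big(-(1+o(1))\frac{\varphi(h)^2}{2\,\mathbb E\|M_g\|_\pi^2}\Big)\qquad(0<h<h^*).$$

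Here $h^*$ is the positive fixed point of the log-likelihood recursion, and $\varphi$ is the change of variable that linearizes this recursion.

After discussing earlier work in Section 2, we extend patterns to uncertain observations in Section 3 and linearize the likelihood recursion in Section 4. Section 5 bounds the information flow across many levels. We estimate $N_g$ in Section 6 and $p_g$ in Section 7. Section 8 shows that both mechanisms occur, and Section 9 treats the binary symmetric channel.

## 2. Comparison with earlier results

In the language of statistical physics, our regime lies between the uniqueness threshold and the reconstruction threshold. We use three facts about the latter.

- If $d\theta^2>1$, the problem is solvable in expectation (Kesten and Stigum [8]; see also [14]).
- For the binary symmetric channel, it is unsolvable in expectation if $d\theta^2<1$ [3].
- For the $q$-state symmetric channel with eigenvalue $\theta>0$, it is unsolvable in expectation if $dq\theta^2<2+(q-2)\theta$ [14].

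The closest earlier results are concentration bounds proved for the study of Glauber dynamics. Martinelli, Sinclair and Weitz [12] used such bounds to estimate logarithmic Sobolev constants. For proper colorings with more than $Cd/\log d$ colors, where $C>1$ and $d$ is large, Bhatnagar, Vera, Vigoda and Weitz [1, Theorem 1.3] bounded the probability of a biasing pattern by $\exp(-d^{\alpha g})$ for some $\alpha>0$. See also Sly and Zhang [17]. These works do not identify the exponent, and we know of no earlier determination of it in the intermediate regime, even for the binary symmetric channel.

For that channel, the value $\beta=1/\theta$ agrees with Lyons' criterion for a phase transition on a general tree [10]. Koehler and Mossel [9] showed that exponentially many leaves are needed to carry any information when $\theta=0$. Huang and Mossel [6] proved an exponential lower bound on the degree of polynomials correlated with the root when $d\theta^2<1$. Their result concerns average correlation, whereas $N_g$ concerns the most favorable observation.

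Several of our tools are borrowed. Memory vectors, the dependence factor and the expansion behind Lemma 4.1 come from [11]. The principle behind Lemma 4.2, that weak information contracts at rate $d\theta^2$, is known from [7] and [16]. Lemma 4.3 uses the standard invariant-cone argument of dynamical systems, and the counting in Proposition 6.1 is in the spirit of Pliss' lemma. Splitting a tail estimate into an $\ell^1$ part and an $\ell^2$ part is familiar from Rademacher sums [13].

## 3. Soft patterns and their likelihoods

Write $\pi_*=\min_i\pi_i$, and let

$$H=\{m\in\mathbb R^{\mathbb A}:\pi\cdot m=0\},\qquad \mathcal M=\{m\in H:\mathbf 1+m\ge0\}.$$

The set $\mathcal M$ is compact and contains a neighborhood of $0$ in $H$. Its elements satisfy $\|m\|_\pi\le B:=\sqrt{1/\pi_*-1}$ and $\|m\|_\infty\le\|m\|_\pi/\sqrt{\pi_*}$.

The *height* of a node is its distance to the leaves. Constants $C$ may depend on $P$, $d$ and parameters already fixed, but not on $g$ or on the pattern. The notation $a_g\le b_ge^{o(g)}$ means $\limsup(a_g/b_g)^{1/g}\le1$.

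**Definition 3.1.** A *soft pattern* assigns a vector $m_v\in\mathcal M$ to each leaf $v$, in such a way that its *weight*

$$W=\prod_v\big(1+m_v(X_v)\big)$$

has $\mathbb EW>0$. Its *mass* is $T=\sum_v\|m_v\|_\pi$.

For a node $u$, let $W_u$ be the product over the leaves below $u$. The memory vector $m_u\in\mathcal M$ is defined by $1+m_u(i)=\mathbb E[W_u\mid X_u=i]/\mathbb EW_u$. Suppose that the children of $u$ have memory vectors $m_1,\dots,m_d$. Conditional independence gives the pruning recursion [4],

$$m_u=\Phi(m_1,\dots,m_d):=\frac{\prod_c(\mathbf 1+Pm_c)}{D}-\mathbf 1,\qquad D:=\pi\cdot\prod_c(\mathbf 1+Pm_c), \tag{1}$$

where products of vectors are entrywise. The number $D=D_u$ is the *dependence factor* at $u$. It satisfies $\mathbb EW_u=D_u\prod_c\mathbb EW_c$, and therefore

$$\mathbb EW=\prod_{u\text{ not a leaf}}D_u. \tag{2}$$

The memory vectors at any fixed height form a soft pattern on the truncated tree, with the same vector $m_R$ at the root.

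A *partial pattern* is an observation of positive probability on a subset of the leaves. It is the soft pattern with $m_v=e_i/\pi_i-\mathbf 1$ when state $i$ is seen at $v$, and $m_v=0$ when $v$ is unobserved. Here $e_i$ is the $i$-th canonical vector. As before, we call it $\epsilon$-informative if $\|m_R\|_\pi\ge\epsilon$.

The next lemma converts soft patterns into actual observations.

**Lemma 3.2 (From soft patterns to patterns).** *Given a soft pattern, let $\nu$ be the law with density $W/\mathbb EW$ with respect to the broadcasting process. Then $m_R=\mathbb E_\nu M_g$. If $\|m_R\|_\pi\ge2\epsilon$, then moreover:*

*a) We have $p_g(\epsilon)\ge(\epsilon/B)^2\,(\mathbb EW)^2/\mathbb EW^2$.*

*b) We have $N_g(\epsilon)\le 2BT/(\epsilon\sqrt{\pi_*})$.*

*Proof.* The identity follows from

$$\mathbb E[W(1+M_g(i))]=\sum_\partial W(\partial)\Pr(\partial\mid X_R=i)=\mathbb E[W\mid X_R=i].$$

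It gives $2\epsilon\le\epsilon+B\,\nu(\|M_g\|_\pi\ge\epsilon)$, so this event has $\nu$-probability at least $\epsilon/B$. The Cauchy–Schwarz inequality yields a).

For b), put $a_v=\min_i(1+m_v(i))$. Sample $X$ from $\nu$, and then include each leaf $v$ independently in a set $S$ with probability $1-a_v/(1+m_v(X_v))$. This probability is at most $2\|m_v\|_\infty$, so $\mathbb E|S|\le2T/\sqrt{\pi_*}$. The joint probability of $X=x$ and $S$ is

$$\frac{\Pr(X=x)}{\mathbb EW}\prod_{v\notin S}a_v\prod_{v\in S}\big(1+m_v(x_v)-a_v\big).$$

The two products depend only on $(S,x_S)$. Given $(S,X_S)$, the configuration is therefore distributed as the original process conditioned on the partial pattern $X_S$.

Hence $m_R$ is the average of the root memory vectors of these partial patterns. As above, they are $\epsilon$-informative with probability at least $\epsilon/B$. Some outcome in this event has $|S|\le(B/\epsilon)\,\mathbb E|S|$. ∎

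By the identity $m_R=\mathbb E_\nu M_g$, no soft pattern has a larger root norm than the best pattern. Truncating one level then shows that $\max_\partial\|M_g\|_\pi$ is non-increasing in $g$. In the patternwise solvable case, it is thus bounded away from zero.

## 4. Small memory vectors

### 4.1. Linearization

The matrix $P$ maps $H$ to itself and has spectral radius $\theta$ there. For $\vartheta>\theta$, the formula $|m|^2=\sum_{j\ge0}\vartheta^{-2j}\|P^jm\|_\pi^2$ defines a Euclidean norm on $H$ with $|Pm|\le\vartheta|m|$. We call it the *$\vartheta$-norm*.

**Lemma 4.1.** *Fix any norm $|\cdot|$ on $H$. For $m_1,\dots,m_d\in\mathcal M$ with $D>0$, put $s=\sum_c|m_c|$ and $r=\sum_{c<c'}|m_c||m_{c'}|$. Then*

$$|D-1|\le Cr,\qquad \Big|\Phi(m_1,\dots,m_d)-\sum_cPm_c\Big|\le Cr .$$

*Proof.* Since $\mathcal M$ is bounded, the product in (1) equals $\mathbf 1+\sum_cPm_c+w$ with $\|w\|_\infty\le Cr$. Thus $D=1+\pi\cdot w$, and

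$$\Phi-\sum_cPm_c=(1-D)\Phi+w-(\pi\cdot w)\mathbf 1 .$$

The vector $\Phi$ lies in $\mathcal M$ and is therefore bounded. ∎

Note that $r\le Cs$ and $r\le C\sum_c|m_c|^2$.

### 4.2. The typical size of the memory vector

**Lemma 4.2.** *If the problem is unsolvable in expectation, then $\mathbb E\|M_g\|_\pi^2\le C\lambda^g$ for every $\lambda>d\theta^2$.*

*Proof.* Use a $\vartheta$-norm with $d\vartheta^2<\lambda$, and put $V_g=\mathbb E|M_g|^2$. The probability of a pattern is $D$ times the product of the probabilities of its $d$ subpatterns. Hence $V_{g+1}=\mathbb E[D|\Phi|^2]$, where the arguments are *independent* copies of $M_g$ and the integrand is zero when $D=0$. When $D>0$, Lemma 4.1 gives

$$D|\Phi|^2=\Big|\sum_cPm_c\Big|^2+O(sr). \tag{3}$$

The copies have mean zero. Each monomial of $sr$ has degree three and involves at least two copies, so $\mathbb E[sr]\le CV_g^{3/2}$. Therefore $V_{g+1}\le d\vartheta^2V_g+CV_g^{3/2}$. Since $V_g\to0$, eventually $V_{g+1}\le\lambda V_g$. ∎

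### 4.3. The same vector at every leaf

If all children have the same vector $m$, then $D=\pi\cdot(\mathbf 1+Pm)^d\ge1$ by Jensen's inequality. Thus $F(m):=\Phi(m,\dots,m)$ is a continuous self-map of $\mathcal M$, and

$$F(m)=dPm+O(|m|^2). \tag{4}$$

Placing $m$ at every leaf gives a soft pattern with root vector $F^g(m)$. Denote its expected weight by $Z_g(m)$.

**Lemma 4.3.** *Assume that $d\theta>1$.*

*a) For every $a>d\theta$ and $m\in\mathcal M$,*
$$0\le\log Z_g(m)\le C\,d^g\|m\|_\pi^2\sum_{j<g}(a^2/d)^j .$$

*b) There are $\epsilon_0>0$ and vectors $y_g\in\mathcal M$ such that $\|y_g\|_\pi\le(d\theta)^{-g}e^{o(g)}$ and $\|F^g(y_g)\|_\pi\ge\epsilon_0$.*

*Proof.* a) Use a $\vartheta$-norm with $d\vartheta<a$. By (4), there is $\delta>0$ such that $|F(m)|\le a|m|$ whenever $|m|\le\delta$. It follows that $|F^j(m)|\le Ca^j|m|$: use induction if $a^j|m|\le\delta$, and the boundedness of $\mathcal M$ otherwise. By (2) and Lemma 4.1,

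$$0\le\log Z_g(m)\le C\sum_{j<g}d^{g-j}|F^j(m)|^2,$$

which gives the claim.

b) Write $H=U\oplus U'$, where $U$ is the real invariant subspace belonging to the eigenvalues of modulus $\theta$, and $U'$ belongs to the others. Choose $1<b<a<d\theta$ and norms such that $|dPu|\ge a|u|$ on $U$ and $|dPu'|\le b|u'|$ on $U'$. Set $|u+u'|=\max\{|u|,|u'|\}$ and $a_0=(a+b)/2>1$.

Take $\delta$ so small that the $\delta$-ball lies in $\mathcal M$ and the error in (4) is at most $(a-b)|m|/2$ on this ball. If $m$ lies in the ball and in the cone $|u'|\le|u|$, then $F(m)$ lies in the cone and $|F(m)|\ge a_0|m|$.

Fix a unit vector $u\in U$. By continuity, some $y_g=tu$ with $0<t\le\delta$ satisfies $\max_{0\le j\le g}|F^j(y_g)|=\delta$. Its orbit stays in the cone up to time $g$, so

$$|F^g(y_g)|=\delta,\qquad |F^j(y_g)|\le\delta a_0^{\,j-g}. \tag{5}$$

It remains to improve the rate. The $U$-components of the orbit satisfy $u_{j+1}=dPu_j+O(|u_j|^2)$. Given $1<a_1<d\theta$, choose another norm on $U$ in which $dP$ expands by a factor strictly larger than $a_1$. By (5), $u_j$ grows in this norm by a factor of at least $a_1$ at every step, except for a bounded number of final steps. During those steps $|u_j|$ still increases. Hence $|y_g|\le Ca_1^{-g}$. ∎

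## 5. Bounds of information flow across many levels

**Definition 5.1.** Let $L_g$ be the smallest constant such that every soft pattern on the $g$-level tree satisfies

$$\|m_R\|_\pi\le L_g\sum_v\|m_v\|_\pi .$$

Theorem 6.4 of [11] gives an explicit bound on $L_1$ for sufficiently noisy channels. In general, $L_1$ is finite by Lemma 4.1, and truncation gives $L_{g+k}\le L_gL_k$. We can therefore define

$$L:=\lim_{g\to\infty}L_g^{1/g}=\inf_gL_g^{1/g},\qquad \Lambda:=\max\{d\theta^2,L\}.$$

If a single leaf carries a non-zero vector $m$, then $m_R=P^gm$. Thus $L\ge\theta$.

A tail estimate requires an inequality that is quadratic for small vectors. The following one holds at every rate above $\Lambda$. It explains why combining the two mechanisms of the Introduction brings no advantage.

**Theorem 5.2 (Quadratic bound of the information flow).** *For every $\lambda>\Lambda$ there are an integer $k\ge1$ and $\delta\in(0,B]$ such that, with $\psi(x)=\min\{x^2,\delta x\}$, every soft pattern on the $k$-level tree satisfies*

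$$\psi(\|m_R\|_\pi)\le\frac{\lambda^k}{2}\sum_v\psi(\|m_v\|_\pi).$$

*Proof.* Choose $k$ with $L_k\le\lambda^k/4$ and $d^k\|P^k\|^2<\lambda^k/8$, where $\|P^k\|$ is the operator norm on $(H,\|\cdot\|_\pi)$. Put $n=d^k$, and define $b>\|P^k\|$ by $nb^2=\lambda^k/8$.

Iterating Lemma 4.1 gives $m_R=\sum_vP^km_v+O(T^2)$. Hence there is $\delta\in(0,B]$ such that

$$T\le2n\delta\quad\Longrightarrow\quad\|m_R\|_\pi\le bT. \tag{6}$$

Write $T=T'+T''$, where $T'$ collects the leaves with $\|m_v\|_\pi\le\delta$. By the Cauchy–Schwarz inequality,

$$\sum_v\psi(\|m_v\|_\pi)\ge\frac{T'^2}{n}+\delta T''.$$

If $T''\ge T'$, then $\psi(\|m_R\|_\pi)\le\delta L_kT\le\frac12\lambda^k\delta T''$. If $T''<T'$, then $T\le2T'\le2n\delta$, and (6) gives $\psi(\|m_R\|_\pi)\le4b^2T'^2=\frac12\lambda^kT'^2/n$. ∎

## 6. The number of leaves of an informative observation

A soft pattern that nearly attains $L_g$ may have a very small memory vector at the root. We now show that the rate $L$ can also be attained with a root vector bounded away from zero, at every depth.

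**Proposition 6.1.** *Assume that $L>\theta$, or that $d\theta>1$, or that the problem is patternwise solvable. Then there are $\epsilon_0>0$ and soft patterns on the $g$-level trees, for all $g\ge1$, with*

$$\|m_R\|_\pi\ge\epsilon_0,\qquad T\le L^{-g}e^{o(g)}.$$

*Proof.* We first dispose of the case $L=\theta$. If $d\theta>1$, place the vector $y_g$ of Lemma 4.3 at every leaf. The mass is $d^g\|y_g\|_\pi\le\theta^{-g}e^{o(g)}$. If $d\theta\le1$, the problem is patternwise solvable by assumption. The best patterns then have root norm bounded below and mass at most $Bd^g$. This forces $L\ge1/d$, so $L=1/d$ and these patterns suffice.

Now let $L>\theta$. Fix $\theta<\vartheta<\lambda<L$, and let $\ell_g$ be the constants of Definition 5.1 for the $\vartheta$-norm. They are submultiplicative and comparable to $L_g$. Therefore

$$\ell_g\ge L^g,\qquad \Delta_g:=1+\log(\ell_g/L^g)=o(g).$$

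Put $c=\log(L/\lambda)/\log(\ell_1/\lambda)>0$.

Fix $g$, and let $n$ be much larger. For a soft pattern on the $n$-level tree, let $T_j$ be the sum of $|m_u|$ over the nodes of height $j$. Choose the pattern so that $T_n\ge\frac12L^nT_0>0$. We have $T_{j+1}\le\ell_1T_j$ and $T_j\le\ell_gT_{j-g}$, so all $T_j$ are positive. We look for a height $j\in[g,n-1]$ with

$$T_{j+1}\ge\lambda T_j\qquad\text{and}\qquad T_j\ge\ell_g\,e^{-2\Delta_g/c}\,T_{j-g}. \tag{7}$$

Suppose that the first inequality holds at $k$ heights in $[0,n-1]$. Then $L^n/2\le\ell_1^k\lambda^{n-k}$, so $k\ge cn-O(1)$.

Suppose that the second fails at $k'$ heights in $[g,n]$. Using $T_{n-i}\ge\ell_1^{-i}T_n$ and $T_i\le\ell_1^iT_0$, we obtain

$$\ell_g^{\,n-g+1}e^{-2\Delta_gk'/c}\ \ge\ \prod_{j=g}^n\frac{T_j}{T_{j-g}}\ =\ \prod_{i=0}^{g-1}\frac{T_{n-i}}{T_i}\ \ge\ c_gL^{ng},$$

where $c_g>0$ does not depend on $n$. Thus $k'\le cn/2+O_g(1)$. For large $n$, some height $j$ satisfies (7).

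At this height, Lemma 4.1 gives

$$\lambda T_j\le T_{j+1}\le\vartheta T_j+C\sum_u|m_u|^2,$$

where $u$ runs over the nodes of height $j$. Hence $\sum_u|m_u|^2\ge2\delta T_j$, with $\delta=(\lambda-\vartheta)/(2C)$ independent of $g$ and $n$. The nodes with $|m_u|<\delta$ contribute at most $\delta T_j$ to this sum. Since $\mathcal M$ is bounded, at least $c'T_j$ nodes have $|m_u|\ge\delta$, for a constant $c'>0$.

These nodes have disjoint sets of descendants. For one of them, the norms of its descendants $g$ levels below therefore sum to at most

$$\frac{T_{j-g}}{c'T_j}\le\frac{e^{2\Delta_g/c}}{c'}\,L^{-g}.$$

The vectors at these descendants form the required soft pattern. ∎

**Theorem 6.2 (Smallest informative observations).** *We always have $\theta\le L<1$. Moreover:*

*a) If the problem is patternwise unsolvable, then $L=\theta\le1/d$.*

*b) If it is patternwise solvable, then $L\ge1/d$, and for all sufficiently small $\epsilon>0$,*
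$$\lim_{g\to\infty}N_g(\epsilon)^{1/g}=1/L .$$

*Proof.* If $L>\theta$ or $d\theta>1$, then Proposition 6.1 and Lemma 3.2 show that the problem is patternwise solvable. This proves a).

In case b), Definition 5.1 gives $\epsilon\le L_gBN_g(\epsilon)$. Proposition 6.1 and Lemma 3.2.b give $N_g(\epsilon)\le L^{-g}e^{o(g)}$ for $\epsilon\le\epsilon_0/2$. The limit follows, and $N_g(\epsilon)\le d^g$ gives $L\ge1/d$.

It remains to show that $L<1$ in case b). Use a $\vartheta$-norm with $\vartheta<1$, and let $x_1\ge\dots\ge x_d$ be the norms at the children of a node. By Lemma 4.1, $|\Phi|\le\vartheta x_1+Cx_2$. Choose $\delta\in(0,1)$ with $\vartheta+C\delta<1$, and then $\kappa>0$ so small that $(1+C)^\kappa<1+\delta^\kappa$. Distinguishing the cases $x_2\le\delta x_1$ and $x_2>\delta x_1$, we get

$$|\Phi|^\kappa\le\eta\sum_cx_c^\kappa,\qquad \eta:=\max\Big\{(\vartheta+C\delta)^\kappa,\ \frac{(1+C)^\kappa}{1+\delta^\kappa}\Big\}<1 .$$

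By iteration, a partial pattern with $N$ leaves has $|m_R|^\kappa\le C\eta^gN$. Thus $1/L=\lim N_g(\epsilon)^{1/g}\ge1/\eta>1$. ∎

## 7. The probability of an informative pattern

We begin with the upper bound, which is uniform in $\epsilon$.

**Theorem 7.1 (Sub-Gaussian bound of the memory vector).** *Assume that the problem is unsolvable in expectation. For every $\lambda>\Lambda$ there is $c>0$ such that, for all $g\ge0$ and $\epsilon>0$,*

$$p_g(\epsilon)\le2\exp(-c\,\epsilon^2\lambda^{-g}).$$

*Proof.* Take $k$, $\delta$ and $\psi$ from Theorem 5.2. For a constant $t>0$ to be chosen, put

$$Y_g=t\lambda^{-g}\psi(\|M_g\|_\pi).$$

By Lemma 4.2, $\mathbb EY_g\le Ct$ for all $g$. We prove by induction that $\mathbb Ee^{Y_g}\le2$. For small $t$ this holds when $g<k$, because memory vectors are bounded.

Assume that it holds for $g$, and consider the tree with $g+k$ levels. Theorem 5.2 gives $2Y_{g+k}\le\sum_uY_g^{(u)}$, where $u$ runs over the $d^k$ nodes of height $g$ and $Y_g^{(u)}$ is computed from the subpattern below $u$. Given the states at these nodes, the summands are independent, and

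$$\mathbb E\big[e^{Y_g^{(u)}}\mid X_u=i\big]\le\frac{\mathbb Ee^{Y_g}}{\pi_i}\le\frac2{\pi_*}.$$

Hence $\mathbb Ee^{2Y_{g+k}}\le A:=(2/\pi_*)^{d^k}$. The Cauchy–Schwarz and Markov inequalities now give

$$\mathbb Ee^{Y_{g+k}}\le e^{1/2}+\sqrt{A\Pr(Y_{g+k}>1/2)}\le e^{1/2}+\sqrt{2ACt}.$$

This is at most $2$ for a sufficiently small $t$ that does not depend on $g$, which completes the induction.

Finally, $\psi(x)\ge(\delta/B)x^2$ on $[0,B]$, and Markov's inequality gives the theorem. ∎

**Theorem 7.2 (Exponent of the informative patterns).** *Let $P$ be irreducible and aperiodic. Assume that the reconstruction problem on the complete $d$-ary tree is patternwise solvable and unsolvable in expectation. Then, for all sufficiently small $\epsilon>0$,*

$$\lim_{g\to\infty}\Big(\log\frac1{p_g(\epsilon)}\Big)^{1/g}=\gamma:=\frac1{\max\{d\theta^2,L\}}=\min\Big\{\frac1{d\theta^2},\ \lim_{g\to\infty}N_g(\epsilon)^{1/g}\Big\},$$

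*with the convention $1/0=\infty$. Moreover $1\le\gamma\le d$, and $\gamma=1$ exactly when $d\theta^2=1$.*

*Proof.* The Kesten–Stigum theorem gives $d\theta^2\le1$. The second expression for $\gamma$ and the last sentence then follow from Theorem 6.2.

If $\Lambda<1$, Theorem 7.1 shows that the lower limit is at least $1/\Lambda$. If $\Lambda=1$, the same follows from $p_g(\epsilon)\to0$. It remains to prove that

$$\log\frac1{p_g(\epsilon)}\le\Lambda^{-g}e^{o(g)}. \tag{8}$$

Suppose first that $\Lambda=L$. Take a $2\epsilon$-informative partial pattern with $N=N_g(2\epsilon)\le L^{-g}e^{o(g)}$ leaves. These leaves and the root span a subtree with at most $gN$ edges. The partial pattern therefore has probability at least $\pi_*P_*^{\,gN}$, where $P_*$ is the smallest positive entry of $P$. Its weight $W$ is a multiple of its indicator, so this probability equals $(\mathbb EW)^2/\mathbb EW^2$. Lemma 3.2.a gives (8).

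Suppose now that $\Lambda=d\theta^2>L$. Since $L\ge\theta$, we have $d\theta>1$. Place the vector $y=y_g$ of Lemma 4.3.b at every leaf. Then $\|m_R\|_\pi\ge2\epsilon$ for small $\epsilon$, and $\mathbb EW\ge1$. We can write

$$(\mathbf 1+y)^2=(1+\|y\|_\pi^2)(\mathbf 1+y'),$$

where $y'\in\mathcal M$ and $\|y'\|_\pi\le C\|y\|_\pi$. In Lemma 4.3.a, the ratio $a^2/d$ can be taken arbitrarily close to $d\theta^2\le1$. Consequently,

$$\log\mathbb EW^2\le d^g\|y\|_\pi^2+\log Z_g(y')\le d^g\|y\|_\pi^2\,e^{o(g)}\le(d\theta^2)^{-g}e^{o(g)}.$$

Lemma 3.2.a again gives (8). ∎

## 8. Which mechanism prevails

We have no closed formula for $L$ in general. However, a simple upper bound often makes $\gamma$ explicit. For a matrix with positive entries, define Birkhoff's coefficient

$$\tau=\tanh\Big(\frac14\log\max_{i,j,k,l}\frac{P_{ik}P_{jl}}{P_{il}P_{jk}}\Big).$$

For a positive vector $x$, put $\omega(x)=\log(\max_ix_i/\min_ix_i)$. Since $P\mathbf 1=\mathbf 1$, Birkhoff's theorem [2] gives $\omega(Px)\le\tau\,\omega(x)$.

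**Corollary 8.1.** *If all entries of $P$ are positive, then $L\le\tau$. If moreover $\tau\le d\theta^2$ and the hypotheses of Theorem 7.2 hold, then $\gamma=1/(d\theta^2)$.*

*Proof.* At nodes of height at least two, (1) gives $\omega(\mathbf 1+m_u)\le\tau\sum_c\omega(\mathbf 1+m_c)$. At nodes of height at least one, the entries of $\mathbf 1+m_u$ lie in a fixed compact subset of $(0,\infty)$, so $\omega(\mathbf 1+m_u)$ is comparable to $\|m_u\|_\pi$. Hence $L_g\le C\tau^{g-1}L_1$. ∎

Consider the Jukes–Cantor, or Potts, channel $P=\theta I+(1-\theta)\mathbf 1\pi^T$, where $\pi$ is uniform on $q$ states and $0<\theta<1$. Here

$$\tau=\frac{q\theta}{2+(q-2)\theta}.$$

For $q=2$ this gives $L=\theta$. For $q\ge3$, the classical fixed-point computation for the Potts model (see [5]) gives a lower bound on $L$.

**Proposition 8.2.** *Let $q\ge3$, and let $k\ge1$ satisfy $\theta^{2k}(q-2)^2\ge4(q-1)(1-2\theta^k)$. Then the problem is patternwise solvable for every $d\ge2$, and $L\ge2^{-1/k}$.*

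*Proof.* Put $w=qe_i-\mathbf 1$ for some state $i$. Then $Pw=\theta w$ and $w^2=(q-2)w+(q-1)\mathbf 1$. Let two paths of length $k$ start from vectors $xw$ and meet only at their top node. With $t=\theta^kx$, the memory vector at that node is

$$\frac{2t+(q-2)t^2}{1+(q-1)t^2}\,w .$$

It equals $xw$ if $(q-1)t^2-\theta^k(q-2)t+1-2\theta^k=0$.

By assumption, this quadratic has real roots. Its vertex lies in $(0,1)$ and its value at $1$ is positive, so its larger root lies in $(0,1)$. The corresponding vector $xw$ is non-zero, and it belongs to $\mathcal M$ because $\mathbf 1+xw$ is a positive multiple of $(\mathbf 1+tw)^2$.

Repeating the construction $j$ times, we obtain $m_R=xw$ on the tree with $kj$ levels, using only $2^j$ non-zero leaves, each carrying $xw$. Hence $L_{kj}\ge2^{-j}$, and Lemma 3.2 gives patternwise solvability. ∎

Both mechanisms occur for the four-state channel on the binary tree. By the criterion of [14] quoted in Section 2, this problem is unsolvable in expectation for $\theta<(1+\sqrt{17})/8\approx0.640$.

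- If $2\sqrt3-3\le\theta<1/2$, then Proposition 8.2 with $k=1$ gives $\gamma=1/L\le2<1/(2\theta^2)$.
- If $(\sqrt5-1)/2\le\theta<(1+\sqrt{17})/8$, then Corollary 8.1 gives $\gamma=1/(2\theta^2)$.

The reconstruction threshold established in the preprint [15] extends the second range up to $\theta=1/\sqrt2$.

Finally, fix $d$ and $0<\theta\le1/d$, and let $q\to\infty$. The same criterion shows that the problem is unsolvable in expectation for all $q$, while Proposition 8.2 eventually applies to each $k$. Hence $\gamma\to1$. In particular, $d$ and $\theta$ alone do not determine the exponent.

## 9. The binary symmetric channel

Let $\mathbb A=\{-1,+1\}$, and let $P$ be symmetric with eigenvalue $\theta\in(1/d,1/\sqrt d)$. The eigenvalue $-\theta$ reduces to this case by flipping the states on alternate levels.

Put $x_g=\mathbb E[X_R\mid\partial]$. Then $M_g(i)=ix_g$ and $\|M_g\|_\pi=|x_g|$. The variable $x_g$ is symmetric, and conditioning on $X_R=i$ multiplies its law by $1+ix_g$.

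For $g\ge1$, the variables $h_g=\operatorname{artanh}x_g$ are uniformly bounded. In these coordinates, (1) becomes

$$h_u=\sum_cf(h_c),\qquad f(h)=\operatorname{artanh}(\theta\tanh h).$$

The map $G=df$ is increasing and strictly concave on $[0,\infty)$, with $G(h)=d\theta h+O(h^3)$. It has a unique positive fixed point $h^*$. On $[0,h^*)$, define the Koenigs linearization

$$\varphi(h)=\lim_{n\to\infty}(d\theta)^nG^{-n}(h).$$

The iterates $G^{-n}(h)$ tend to zero geometrically, and consecutive terms of this sequence have ratio $1+O(G^{-n}(h)^2)$. Thus the convergence is locally uniform, and $\varphi$ is continuous and positive on $(0,h^*)$.

**Lemma 9.1.** *Put $V_g=\mathbb Ex_g^2$. There is $\sigma>0$ such that $V_g\sim\sigma^2(d\theta^2)^g$. Moreover $\mathbb Ex_g^4=o(V_g)$.*

*Proof.* By [3] and Lemma 4.2, the positive numbers $V_g$ decay geometrically. Equation (3) gives $V_{g+1}=d\theta^2V_g(1+O(V_g^{1/2}))$, which proves the first claim.

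Lemma 4.1 also gives $D|\Phi|^4=\theta^4\sum_c|m_c|^4+O(sr)$ in the norm $\|\cdot\|_\pi$. Hence $\mathbb Ex_{g+1}^4=d\theta^4\,\mathbb Ex_g^4+O(V_g^{3/2})$. The ratio $Q_g=\mathbb Ex_g^4/V_g$ therefore satisfies $Q_{g+1}=(\theta^2+o(1))Q_g+o(1)$, and so it tends to zero. ∎

**Lemma 9.2.** *Put $K_g(\lambda)=\log\mathbb E\cosh(\lambda h_g)$. For every $a>0$,*

$$\limsup_{g\to\infty}V_g\,K_g(a/V_g)\le a^2/2 .$$

*Proof.* Let $\lambda\ge0$. By symmetry, $\mathbb E\cosh(\lambda h_{g+1})\le\mathbb E[e^{\lambda h_{g+1}}\mid X_R=+1]$. Given $X_R=+1$, the $d$ subpatterns are independent, each with density $1+\theta x_g$. Using $|f(h)|\le\theta|h|$ and $|x_g|\le|h_g|$, we get

$$\begin{aligned}
\mathbb E\big[(1+\theta x_g)e^{\lambda f(h_g)}\big]
&\le\mathbb E\big[\cosh(\lambda\theta h_g)+\theta h_g\sinh(\lambda\theta h_g)\big]\\
&\le\mathbb E\cosh\big((\lambda+1)\theta h_g\big).
\end{aligned}$$

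Thus $K_{g+1}(\lambda)\le dK_g(\theta\lambda+\theta)$. With $b=\theta/(1-\theta)$, iteration gives

$$K_g(\lambda)\le d^nK_{g-n}(\theta^n\lambda+b)\qquad(n<g). \tag{9}$$

Take $\lambda=a/V_g$. Fix a large constant $A$, and choose $n$ with $A\le\theta^n\lambda<A/\theta$. By Lemma 9.1, $n/g\to\log(d\theta^2)/\log\theta$. This limit is less than $1$ because $d\theta>1$, so $g-n\to\infty$.

Since $h_j=x_j+O(|x_j|^3)$, Lemma 9.1 and a Taylor expansion give $K_j(t)\le(1+o(1))t^2V_j/2$ as $j\to\infty$, uniformly for bounded $t$. Hence (9) yields

$$\begin{aligned}
K_g(\lambda)&\le(1+o(1))\Big(1+\frac bA\Big)^2\frac{\lambda^2}{2}(d\theta^2)^nV_{g-n}\\
&=(1+o(1))\Big(1+\frac bA\Big)^2\frac{a^2}{2V_g}.
\end{aligned}$$

Now let $A\to\infty$. ∎

**Theorem 9.3 (Large deviations of the memory vector).** *For the binary symmetric channel with $1/d<\theta<1/\sqrt d$, and for every $h\in(0,h^*)$,*

$$\lim_{g\to\infty}V_g\log p_g(\tanh h)=-\frac{\varphi(h)^2}{2}.$$

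*For $h>h^*$, we have $p_g(\tanh h)=0$ for all large $g$.*

*Proof.* The largest value of $h_g$ is $G^g(\infty)$, which decreases to $h^*$. This proves the last statement.

*Upper bound.* Fix $n$, and put $a=G^{-n}(h)$. By Jensen's inequality, the average of $|h_u|$ over one level is at most $G$ applied to the average over the level below. Thus $|h_R|\ge h$ implies $\sum_u|h_u|\ge d^na$, where $u$ runs over the nodes of height $g-n$.

These variables $|h_u|$ are independent, because their conditional laws do not depend on the states $X_u$. Since $e^{\lambda|t|}\le2\cosh(\lambda t)$, Markov's inequality with $\lambda=a/V_{g-n}$ gives

$$\log p_g(\tanh h)\le d^n\Big(\log2+K_{g-n}(a/V_{g-n})-\frac{a^2}{V_{g-n}}\Big).$$

By Lemmas 9.1 and 9.2, $\limsup V_g\log p_g(\tanh h)\le-(d\theta)^{2n}a^2/2$. As $n\to\infty$, the right side tends to $-\varphi(h)^2/2$.

*Lower bound.* Fix $h'\in(h,h^*)$, an exponent $\alpha\in(1,2]$ and a height $j\ge1$. Put

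$$n=g-j,\qquad z=\tanh G^{-n}(h'),\qquad t=z/V_j .$$

As $g\to\infty$, we have $z\sim\varphi(h')(d\theta)^{-n}$ and $t\to0$. For large $g$, define the positive function of the pattern

$$W=\prod_{u\text{ of height }j}(1+tx_u),$$

where $x_u$ is computed from the subpattern below $u$.

Since $\mathbb E[x_u\mid X_u]=V_jX_u$, the conditional expectation of $W$ given the states at height $j$ is $\prod_u(1+zX_u)$. This is the weight of a constant soft pattern on $n$ levels, whose expectation we write as $Z_n(z)$. Therefore

$$\mathbb EW=Z_n(z)\ge1,\qquad \frac{\mathbb E[Wx_g]}{\mathbb EW}=\frac{\mathbb E[WX_R]}{\mathbb EW}=\tanh h'.$$

As $x_g\le1$, the event $\{x_g\ge\tanh h\}$ has probability at least $\eta:=\tanh h'-\tanh h$ under the law with density $W/\mathbb EW$. Hölder's inequality gives

$$\eta\le(\mathbb EW^\alpha)^{1/\alpha}\,p_g(\tanh h)^{1-1/\alpha}. \tag{10}$$

Next, $\mathbb E[(1+tx_u)^\alpha\mid X_u]=b_0+b_1X_u$, where

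$$b_0=1+\frac{\alpha(\alpha-1)}2t^2V_j+O(t^3),\qquad b_1=\alpha tV_j+O(t^2).$$

Apply Lemma 4.3.a with a parameter in $(d\theta,\sqrt d)$. As $g\to\infty$, it gives

$$\log\mathbb EW^\alpha=d^n\log b_0+\log Z_n(b_1/b_0)\le d^nz^2\Big(\frac{\alpha(\alpha-1)}{2V_j}+C+o(1)\Big),$$

with $C$ independent of $j$.

By Lemma 9.1, $V_gd^nz^2\to\varphi(h')^2\sigma^2(d\theta^2)^j$. Thus (10) implies

$$\liminf_{g\to\infty}V_g\log p_g(\tanh h)\ge-\varphi(h')^2\,\sigma^2(d\theta^2)^j\Big(\frac{\alpha}{2V_j}+\frac{C}{\alpha-1}\Big).$$

As $j\to\infty$, the right side tends to $-\alpha\varphi(h')^2/2$. Letting $\alpha\downarrow1$ and $h'\downarrow h$ completes the proof. ∎
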